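# The Minimax Error of Each Agent in SPSA-Based Tracking over Directed Networks, up to Logarithms in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Networked agents track the moving common minimizer of smooth convex losses from noisy function values. Messages cross one arc per step, and quadratic growth is required only of averages over teams of agents. For bounded drift and noise, with a noise bound that dominates the one-step change of the losses, we find the minimax residual of each agent on every strongly connected digraph. The bounds agree up to logarithms, constants depending on the dimension and the condition number, and an additive term for the delay inside a team. The answer solves a nonlinear fixed-point system, in which a measurement counts for less when its owner tracks poorly. One multilevel algorithm, based on Simultaneous Perturbation Stochastic Approximation (SPSA) and unrestricted messages, attains it at all agents at once. For undirected graphs, and for the worst agent of a digraph, we also give bounds with no logarithms and with constants free of the dimension.**

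## I. INTRODUCTION

A sensor network that follows a moving target gains accuracy by pooling measurements. However, data from distant nodes arrive late, and a node that has lost the target measures in the wrong place. The attainable accuracy therefore varies from node to node.

When only noisy values of a loss are available, the standard tools are finite differences [2] and SPSA [3]. For a fixed smooth strongly convex loss, $N$ adaptively placed measurements locate the minimizer with error of order $N^{-1/4}$, which is optimal [4], [5]. If the points are drawn passively in $\mathbb R^d$, the order is $N^{-1/(4+d)}$, a result of Tsybakov (see [6]). Tracking by SPSA under arbitrary bounded noise was analyzed in [7], and minimax regret under drift for a single learner in [8].

Erofeeva, Granichin, Amelina, Ivanskiy and Jiang [1] combined SPSA with a consensus protocol in order to treat local losses that are not strongly convex. Their main theorem bounds the total residual in terms of Laplacian eigenvalues. The method was developed in [9] and has weighted [10] and accelerated [11] versions. A continuous-time scheme appears in [12], and the static problem with adversarial noise is treated in [13]. These works analyze particular algorithms. For static first-order problems, neighborhood sizes are known to be more informative than the spectral gap [14], [15], and guarantees for individual agents exist for cooperative bandits [16]. We know of no earlier characterization of the best tracking error of a given agent.

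In this paper we replace the bound of [1] by two-sided bounds for each agent. We add a collective growth condition, since some condition of this kind is necessary. Theorem 1 treats bounded disturbances on all strongly connected digraphs, up to the factors and the delay term named in the abstract. It shows that an agent's error is not determined by how many measurements can reach it in time: active and passive sampling occur together, and the errors of different agents are coupled. Theorem 2 allows random disturbances and covers two situations in which counting measurements does suffice. Our algorithms differ from that of [1], which we show to be polynomially suboptimal already for $d=1$.

Section II fixes notation and Section III states the problem. Section IV describes the algorithms. Section V contains the assumptions and results, Section VI gives examples, and Section VII concludes. Proofs are in the Appendix.

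## II. MATHEMATICAL PRELIMINARIES

The agents $\mathcal N=\{1,\dots,n\}$ are the nodes of a digraph. Let $\operatorname{dist}(j,i)$ be the length of a shortest path from $j$ to $i$. The *in-ball* of radius $H$ is
$$B_i(H)=\{j:\operatorname{dist}(j,i)\le H\}.$$

The agents are partitioned into *teams*, and $r<n$ is the largest distance between teammates. Let $S_i(H)$ be the union of the teams that meet $B_i(H)$. Then $B_i(H)\subset S_i(H)\subset B_i(H+r)$.

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The average of a function $f$ over the ball of radius $\beta$ about $x$ is $f^\beta(x)$. The Hellinger distance is defined by $D^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For every event $E$ it satisfies $|\sqrt{P(E)}-\sqrt{P'(E)}|\le D(P,P')$.

## III. PROBLEM STATEMENT

We use the model of [1]. At instant $t=1,2,\dots$ agent $i$ chooses $x_t^i\in\mathbb R^d$ and observes
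$$y_t^i=f^i_{\xi_t}(x_t^i)+v_t^i. \tag{1}$$
Here $\xi_t$ is an uncontrolled parameter and $v_t^i$ is noise. Let $\mathcal F_t$ be the history up to instant $t$. Each agent estimates the minimizer $\theta_t$ of
$$\sum_{i\in\mathcal N}F_t^i(x),\qquad F_t^i(x)=\mathbb E_{\mathcal F_{t-1}}f^i_{\xi_t}(x). \tag{2}$$
The drift of $\theta_t$ per step is bounded by $\delta>0$.

In a *protocol*, each agent at each instant makes one measurement, outputs an estimate $\widehat\theta_t^i$, and sends messages that reach its out-neighbors at the next instant. Thus $y_s^j$ is *available* to $i$ at time $t$ only if $s+\operatorname{dist}(j,i)\le t$. A protocol may be randomized and may use the graph, the teams and the constants of Section V. Message size is unrestricted unless stated otherwise.

## IV. SPSA-BASED ALGORITHMS

Call the instants $2k-1,2k$ *pair $k$*. The algorithm of [1] measures at $\widehat\theta^i_{2k-2}\mp\beta\Delta_k^i$, with Bernoulli directions $\Delta_k^i$ and arc weights $a^{i,j}$, and sets
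$$\widehat\theta^i_{2k}=\widehat\theta^i_{2k-2}-\alpha\Big[\Delta_k^i\frac{y^i_{2k}-y^i_{2k-1}}{2\beta}+\gamma\sum_ja^{i,j}(\widehat\theta^i_{2k-2}-\widehat\theta^j_{2k-2})\Big]. \tag{3}$$

We draw $\Delta_k^i$ uniformly from the unit sphere, as in [13], [17]. Given a center $z$ and a radius $\beta$, agent $i$ measures at $z-\beta\Delta_k^i$, then at $z+\beta\Delta_k^i$, and forms
$$g_k^i(z,\beta)=\frac d{2\beta}(y^i_{2k}-y^i_{2k-1})\Delta_k^i. \tag{4}$$

*Averaging algorithm.* The parameters are integers $T\ge1$, $q\ge2$ and sets $S_i\subset B_i(2T)$ of participating agents. Epochs last $4qT$ instants, and $\beta=4qT\delta$. During an epoch agent $j$ outputs a fixed center $x^j$, initially zero. It uses the $qT$ pairs of the first half to compute the mean $\bar g^j$ of the vectors $g_k^j(x^j,\beta)$. The second half is used for communication. With $M$ the smoothness constant, the next center is
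$$x^i_+=\frac1{|S_i|}\sum_{j\in S_i}\big(x^j-\bar g^j/M\big). \tag{5}$$

*Multilevel algorithm.* The parameters are integers $K$ and $\lambda\ge8$, a ratio $\rho\ge3$, and depths $\ell_i\le K$. For $0\le\ell\le K$ put
$$H_\ell=2^{K-\ell},\quad W_\ell=\lambda H_\ell,\quad\beta_\ell=2\delta W_\ell,\quad\varepsilon_\ell=\rho\beta_\ell .$$
Fix a finite subset $U$ of the ball $\{|u|\le3\rho\}$ that is a $1$-net of this ball. Agent $i$ keeps estimates $X_t^{i,\ell}$ for $0\le\ell\le\ell_i$, and outputs $X_t^{i,\ell_i}$.

1. *Level zero.* $X_t^{i,0}$ is produced by the averaging algorithm, using only the odd-numbered pairs.
2. *Exploration.* At an even-numbered pair $k$, agent $j$ draws $\ell$ uniformly from $\{1,\dots,K\}$ and puts $\ell'=\min(\ell-1,\ell_j)$. It draws $z$ uniformly from the ball of radius $4\varepsilon_{\ell'}$ about $X^{j,\ell'}_{2k-2}$. The record $(j,k,\ell,z,g_k^j(z,\beta_\ell))$ is relayed through the network.
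3. *Refinement.* For $1\le\ell\le\ell_i$ let $s=t-2W_\ell$. Consider the level-$\ell$ records made by agents of $S_i(H_\ell)$ at pairs contained in $(s,s+W_\ell]$. For $u\in X_s^{i,\ell-1}+\beta_\ell U$, let $G(u)$ be the sum of their vectors $g$ with $|z-u|\le\beta_\ell$. Then $X_t^{i,\ell}$ is a point $u$ minimizing $|G(u)|$. If $s<0$, set $X_t^{i,\ell}=0$.

In step 2 an agent also samples at resolutions finer than its own accuracy. These records serve the agents downstream.

## V. ASSUMPTIONS AND MAIN RESULT

Assumptions 1–7 are those of [1], in the form we use. They are imposed for all agents and instants.

*1:* The functions $F_t^i$ are convex and have the common minimizer $\theta_t$.

*2:* Each gradient $\nabla f^i_\xi$ is $M$-Lipschitz.

*3:* $\|\nabla f^i_{\xi_t}(\theta_t)\|_2\le g_2$.

*4:* $\|\theta_0\|_2<\infty$, $\|\theta_t-\theta_{t-1}\|_2\le\delta$, and for all $x$,
$$\mathbb E_{\mathcal F_{2k-2}}|f^i_{\xi_{2k}}(x)-f^i_{\xi_{2k-1}}(x)|^2\le\delta^2(g_0^2+g_1^2|x-\theta_{2k-2}|^2).$$

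*5:* $\|v^i_{2k}-v^i_{2k-1}\|_2\le c_v$.

*6:* The draws of different agents for pair $k$ are independent. Together they are independent of the collection formed by $\mathcal F_{2k-2}$, $\xi_{2k-1}$, $\xi_{2k}$ and the noises of that pair.

*7:* The digraph is strongly connected.

*8:* For every team $\mathcal C$ and all $x$,
$$\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\big(F_t^j(x)-F_t^j(\theta_t)\big)\ge\frac\mu2|x-\theta_t|^2 .$$

An *instance* is a choice of losses and noise satisfying Assumptions 1–8. It is *bounded* if $\xi_t$ is nonrandom (so that $f^i_{\xi_t}=F^i_t$ and we may take $g_2=0$) and $|v^i_{2k}-v^i_{2k-1}|\le c_v$. The noise need not be centered or independent across agents and instants.

Throughout, the constants satisfy
$$\mu\le\frac M3,\quad g_1\ge M,\quad g_0\ge\frac{3M\delta}2,\quad c_v\ge\max\Big\{\delta g_0,\frac{\sqrt d\,\delta^2g_1^2}M,\frac{g_2^2}{M\sqrt d}\Big\}. \tag{6}$$
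This can always be arranged by weakening them, so (6) excludes no instance from the upper bounds. Optimality is claimed only for classes whose constants satisfy (6).

*Example.* If all agents form one team, Assumption 8 concerns only the sum (2). The simulation in [1] has $n=d=10$, a complete graph, and one observed coordinate per agent. There $r=1$ and $\mu=1/5$, and every realization of the drift gives a bounded instance.

*Definition.* The *residual* of a set $I\subset\mathcal N$ is
$$L_I=\limsup_{t\to\infty}\Big(\sum_{i\in I}\mathbb E|\widehat\theta_t^i-\theta_t|^2\Big)^{1/2},\qquad L_i=L_{\{i\}}.$$
The theorem of [1] concerns $L_{\mathcal N}$, taken along even instants.

Denote $\kappa=M/\mu$, $\Lambda=c_v^2/(M^2\delta^4)\ge1$ and $\Gamma=n(2+\Lambda)$. Consider the system
$$h_i=\min\Big\{H>0:\ H^5\sum_{j\in B_i(H)}\min\Big(1,\frac H{h_j}\Big)^{d}\ge\Lambda\Big\},\qquad i\in\mathcal N. \tag{7}$$
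By Lemma 1 in the Appendix, it has exactly one positive solution, which can be computed by iteration.

*Theorem 1:* There are $c,C>0$, depending only on $d$ and $\kappa$, such that the following holds on every strongly connected digraph.

(a) With suitable parameters, the multilevel algorithm satisfies, on every bounded instance,
$$L_i\le C\,\delta\,(h_i+r)\log^2\Gamma\qquad\text{for all }i\in\mathcal N .$$

(b) For every protocol and every $I\subset\mathcal N$, some bounded instance gives
$$L_I\ge\frac{c\,\delta}{\log(2+\Lambda)}\Big(\sum_{i\in I}h_i^2\Big)^{1/2}.$$

For the second result, define
$$T_i=\min\{T\in\mathbb N:\ T|B_i(T)|\ge d+d^2\Lambda/T^4\},\qquad T_0=\big\lceil\max\{r,(g_2/(M\delta))^{2/3}\}\big\rceil . \tag{8}$$

*Theorem 2:* There is an absolute constant $C$ with the following properties.

(a) On every strongly connected digraph, the averaging algorithm with suitable parameters gives $\max_iL_i\le C\kappa^3\delta(T_0+\max_{i\in\mathcal N}T_i)$ on all instances.

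(b) If all arcs are two-way, one protocol gives $L_i\le C\kappa^3\delta(T_0+T_i)$ for all agents and all instances. It sends at most two vectors of $\mathbb R^d$ per arc and instant.

(c) For every strongly connected digraph, protocol and agent $i$, some bounded instance gives $L_i\ge\delta T_i/80$.

*Proposition 1:* Let $d=1$. For every strongly connected weighted digraph and all $\alpha,\beta,\gamma>0$, the supremum of $\max_iL_i$ for algorithm (3) over bounded instances is at least $\frac12\delta\Lambda^{1/6}=\frac12(c_v\delta/M)^{1/3}$.

*Remarks.* 1. If $r\le h_i$, the minimax residual of agent $i$ over bounded instances is $\delta h_i$, up to the stated factors. If this holds for all agents, the total residual is likewise $\delta(\sum_ih_i^2)^{1/2}$. Since $h_i\ge\max\{1,(\Lambda/n)^{1/5}\}$, the condition holds when $r\le1$, and on any fixed network when $\Lambda$ is large.

2. System (7) has a simple reading. Accuracy $\delta H$ must come from the last $H$ instants, and it takes about $\Lambda/H^4$ measurements near the target. An agent whose own error is $\delta h_j>\delta H$ hits that region with probability about $(H/h_j)^d$.

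3. The theorem in [1] refers to eight assumptions but lists seven, and none bounds the curvature from below. Some such bound is necessary. By (19) below, the residual of (3) on the losses $\frac m2(x-\delta t)^2$ is unbounded as $m\to0$, although Assumptions 1–7 hold with fixed constants.

## VI. EXAMPLES

We evaluate the bounds analytically, for bounded instances with $r=0$ and fixed $d$, $\kappa$, $M$, $c_v$.

*Slow drift.* If $(\Lambda/n)^{1/5}$ is at least the diameter, then $h_i=(\Lambda/n)^{1/5}$. By Theorem 2, the optimal residual of each agent has order $(\delta/n)^{1/5}$.

*Grids.* On a two-way grid of dimension $p$ and side at least $\Lambda^{1/(p+5)}$, the optimal residual of each agent has order $\delta^{(p+1)/(p+5)}$. For $d=1$, the worst agent under (3) cannot do better than order $\delta^{1/3}$. This is a polynomial loss for every $p\ge2$.

*A hub with slow feedback.* Let $\Lambda$ be an integer. A hub $o$ receives arcs from $\Lambda$ leaves. A directed path through $\Lambda$ further agents starts at the hub, and its last agent has arcs to all leaves. Then $T_o\le2d$, so counting measurements suggests a residual of order $\delta$.

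However, a leaf has $|B_j(H)|\le2H$ for $1\le H\le\Lambda$, so $h_j\ge(\Lambda/2)^{1/6}$. Now (7) gives
$$\Lambda\le h_o^5\big(h_o+\Lambda h_o^d(2/\Lambda)^{d/6}\big),\qquad\text{hence}\qquad h_o\ge c\Lambda^{d/(6d+30)}.$$
By Theorem 1(b), every protocol misses the counting prediction by a power of $\Lambda$. So Theorem 2(b) does not extend to digraphs. If the arcs are made two-way, the hub does reach order $\delta$.

## VII. CONCLUSIONS

For bounded disturbances, under (6) and with teams of small diameter, system (7) gives the best tracking error of each agent up to logarithms in fixed dimension. Several questions remain. The bounds of Theorem 1 differ by a factor of order at most $\log^3\Gamma$, and we have not optimized their constants, which grow at least exponentially with $d$. We do not claim that the dependence on $\kappa$ is sharp. On general digraphs our algorithms relay many vectors per step, and we do not know whether short messages suffice.

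## APPENDIX

In parts C and D, the symbols $c,C$ denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line.

### A. The fixed point

*Lemma 1:* System (7) has a unique positive solution. It satisfies $1\le h_i\le\Lambda^{1/5}$ and $h_i\le h_j+\operatorname{dist}(j,i)$.

*Proof:* Let $\Phi_i(h)$ be the right side of (7). The minimum exists, because the expression in (7) is nondecreasing, right-continuous and unbounded in $H$, and is less than $1$ for $H<1$.

The map $\Phi$ is monotone. For $s\ge1$, replacing $(h,H)$ by $(sh,s^{d/(d+5)}H)$ does not decrease any term $H^5\min(1,H/h_j)^d$. Hence $\Phi(sh)\le s^{d/(d+5)}\Phi(h)$. So $\Phi$ is a contraction in the complete metric $\max_i|\log(h_i/h_i')|$. The term $j=i$ shows that it preserves $[1,\Lambda^{1/5}]^n$. The last claim follows from $B_j(h_j)\subset B_i(h_j+\operatorname{dist}(j,i))$. ∎

### B. The averaging algorithm

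Condition on the past, the center $z$, and the disturbances of pair $k$. Assumption 6 and the spherical smoothing identity [17] show that the conditional mean of (4) is
$$\tfrac12\nabla(f^i_{\xi_{2k-1}})^\beta(z)+\tfrac12\nabla(f^i_{\xi_{2k}})^\beta(z). \tag{9}$$

*Lemma 2:* Let $T\ge T_0$, and let every $S_i$ be a union of teams with $T|S_i|\ge d+d^2\Lambda/T^4$. If $q\ge(48\kappa)^2$, each participating agent has $L_i\le148\kappa q\delta T$. On bounded instances the same bound holds for $\limsup_t\|\widehat\theta^i_t-\theta_t\|_4$ when only odd pairs are used, provided $q$ is even and large enough in terms of $d,\kappa$.

*Proof:* Consider the epoch that follows instant $s$. Put $e=\max_j\|x^j-\theta_s\|_2$ and $R=e+2\beta$. Within the epoch, $\|\theta_t-\theta_s\|_2\le\beta$. Fix $i$, and let "avg" denote the average over $j\in S_i$ and the $2qT$ measuring instants $t$. Write $\Psi=(F_t^j)^\beta$ and
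$$u=\operatorname{avg}\big(x^j-\nabla\Psi(x^j)/M\big).$$

*Contraction.* Convexity and smoothness give
$$\Psi(u)-\Psi(\theta_s)\le\langle\nabla\Psi(x^j),u-\theta_s\rangle+\tfrac M2|u-x^j|^2 .$$
Since $\operatorname{avg}\nabla\Psi(x^j)=M\operatorname{avg}(x^j-u)$, it follows that
$$\operatorname{avg}\big(\Psi(u)-\Psi(\theta_s)\big)\le\tfrac M2\big(\operatorname{avg}|x^j-\theta_s|^2-|u-\theta_s|^2\big).$$
On the left use $\Psi(u)\ge F_t^j(u)$ and $\Psi(\theta_s)\le F_t^j(\theta_t)+\frac M2(|\theta_t-\theta_s|^2+\beta^2)$. Then apply Assumption 8 and $|u-\theta_t|^2\ge\frac12|u-\theta_s|^2-|\theta_t-\theta_s|^2$. We obtain the pathwise inequality
$$\Big(1+\frac1{2\kappa}\Big)|u-\theta_s|^2\le\operatorname{avg}|x^j-\theta_s|^2+2\operatorname{avg}|\theta_t-\theta_s|^2+\beta^2. \tag{10}$$
Therefore $\|u-\theta_s\|_2\le(1-\frac1{6\kappa})e+\sqrt3\beta$.

*Fluctuation.* We use concentration on the sphere, an idea from [18]. For $f=f^j_{\xi_{2k-1}}$, the function $\Delta\mapsto f(x^j+\beta\Delta)-f(x^j-\beta\Delta)$ is odd and has Lipschitz constant at most $2\beta(|\nabla f(x^j)|+M\beta)$. Its second moment is at most $2/d$ times the square of this number. This follows from the spherical Poincaré inequality for $d\ge2$, and is direct for $d=1$. By Assumptions 2–6,
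$$\|g_k^j\|_2\le V:=\sqrt{2d}\,(g_2+MR)+\frac d{2\beta}(c_v+\delta g_0+\delta g_1R).$$

The deviations of $g_k^j$ from (9) are martingale differences in $(k,j)$. For fixed $j$, the vectors $\nabla(f^j_{\xi_t})^\beta(x^j)-\nabla(F_t^j)^\beta(x^j)$ are martingale differences in $t$. With $N=T|S_i|$ this gives
$$\|x_+^i-u\|_2\le\frac V{M\sqrt{qN}}+\frac{g_2+MR}{M\sqrt{2qT}}. \tag{11}$$
Put $a=dc_v/(M\delta^2T^2)$, so that $N\ge d+a^2\ge2a\sqrt d$. From (6) and $T\ge T_0$,
$$\frac{dc_v}M\le\sqrt N\beta^2,\qquad\frac{\max(dg_2^2,\,d^2\delta^2g_1^2)}{M^2}\le\frac{d^{3/2}c_v}M\le\frac{N\beta^2}2,\qquad\frac{g_2}M\le\beta\sqrt T .$$
Since $\beta\le R/2$, the right side of (11) is at most $4R/\sqrt q\le R/(12\kappa)$.

Adding the drift over the epoch, the next value of $e$ is at most $(1-\frac1{12\kappa})e+3\beta$. So $\limsup e\le36\kappa\beta$ and $L_i\le37\kappa\beta$.

On a bounded instance, (10) gives the same contraction in $\|\cdot\|_4$, and the second martingale vanishes. With $e$ now measured in $\|\cdot\|_4$, the direct pointwise bound on (4) gives $\|g_k^j\|_4\le\sqrt d\,V$. Burkholder's inequality, $\|\sum\zeta\|_4^2\le C\sum\|\zeta\|_4^2$ for martingale differences, replaces orthogonality. Using half of the pairs costs a factor $\sqrt2$. A larger $q$ absorbs these factors. ∎

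### C. Proof of Theorem 1(a)

Take
$$K=\lceil5\log_2\Gamma\rceil,\quad\rho=9\cdot2^{d+1}\kappa,\quad\ell_i=K-\lceil\log_2\max(h_i,r)\rceil,\quad\lambda=C_1K^2,$$
where $C_1$ is a large multiple of $8$, chosen below. At level zero take $T=\max\{r,T_1,\dots,T_n\}\le C\Gamma$ and $S_i=S_i(T)$. Lemma 2 gives, for all large $t$,
$$\|X_t^{i,0}-\theta_t\|_4\le C\delta\Gamma. \tag{12}$$

Call $X_t^{i,\ell}$ *accurate* if it is within $\varepsilon_\ell$ of $\theta_t$. Fix $i$, $t$ and $1\le\ell\le\ell_i$, with $s=t-2W_\ell\ge0$. Let $J$ be the set of $(j,k)$ such that $j\in S_i(H_\ell)$ and $k$ is an even pair contained in $(s,s+W_\ell]$. These records arrive by time $t$, since $\operatorname{dist}(j,i)\le2H_\ell\le W_\ell$.

The *inputs* of $X_t^{i,\ell}$ are $X_s^{i,\ell-1}$ and the estimates $X_{2k-2}^{j,\ell'}$ for $(j,k)\in J$, where $\ell'=\min(\ell-1,\ell_j)$. We first prove, with $c,C$ independent of $C_1$,
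$$P\big(\text{all inputs are accurate and }X_t^{i,\ell}\text{ is not}\big)\le Ce^{-c\lambda/K}. \tag{13}$$

*Number of hits.* Write $\beta=\beta_\ell$ and $\varepsilon=\varepsilon_\ell$. On $[s,t]$ the target moves by at most $\beta$. Suppose that $X_s^{i,\ell-1}$ and $X^{j,\ell'}_{2k-2}$ are accurate. Every candidate $u$ is then within $5\varepsilon+\beta$ of the target throughout $[s,t]$. Since $\varepsilon_{\ell'}\ge2\varepsilon$, the sampling ball of agent $j$ contains the ball of radius $\beta$ about $u$. Hence record $(j,k)$ enters $G(u)$ with conditional probability
$$\pi_j=\frac1K\Big(\frac\beta{4\varepsilon_{\ell'}}\Big)^d\ge\frac cK\min\Big(1,\frac{H_\ell}{h_j}\Big)^d .$$
Here we used $H_{\ell'}\le2\max(H_\ell,h_j)$, which holds because $H_\ell\ge r$. The value $\pi_j$ does not depend on $u$.

The window contains at least $W_\ell/8$ even pairs. Since $H_\ell\ge h_i$, system (7) and the term $j=i$ give
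$$N:=\sum_{(j,k)\in J}\pi_j\ge\frac{c\lambda}K\Big(1+\frac\Lambda{H_\ell^4}\Big). \tag{14}$$

*Concentration.* For a record that enters $G(u)$, both measurement points are within $6\varepsilon$ of the target. By (6), $\delta g_0\le c_v$ and $2\delta g_1\beta\le c_v+M\beta^2$. So the two observations differ by at most $C(c_v+M\beta^2)$, and
$$|g|\le b:=CM\beta\big(1+\sqrt\Lambda/H_\ell^2\big).$$

Put $w=u-\theta_t$. By (9), the conditional mean of $g$, given that the record enters, is within $3M\beta$ of $\frac12\sum_{\tau=2k-1}^{2k}\nabla F_\tau^j(\theta_\tau+w)$. Let $\bar G(u)$ be the average of the latter vectors over $J$, with weights $\pi_j/N$.

Multiply the contribution of each record to $G(u)$ by the indicator that its two inputs are accurate. This indicator is determined before the draws of pair $k$. After centering, the contributions are martingale differences bounded by $2b$, with total conditional variance at most $Nb^2$. Freedman's inequality [19] bounds the probability that a given coordinate of their sum exceeds $x$ in modulus by $2\exp(-x^2/(2Nb^2+4bx/3))$.

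Take $x=NM\beta/\sqrt d$. By (14), $NM^2\beta^2/b^2\ge c\lambda/K$. A union bound over coordinates and candidates shows that, outside an event of probability $Ce^{-c\lambda/K}$, accurate inputs imply
$$|G(u)/N-\bar G(u)|\le4M\beta\qquad\text{for all candidates }u. \tag{15}$$

*Selection.* By Lemma 1, the numbers $\max(h_j,r)$ of two teammates differ by a factor of at most $2$. Their weights $\pi_j$ therefore differ by a factor of at most $2^d$. Also,
$$\langle\nabla F_\tau^j(\theta_\tau+w),w\rangle\ge F_\tau^j(\theta_\tau+w)-F_\tau^j(\theta_\tau)\ge0 .$$
Assumptions 2 and 8 now give $2^{-d-1}\mu|w|\le|\bar G(u)|\le M|w|$.

Some candidate has $|w|\le\beta$, because $|\theta_t-X_s^{i,\ell-1}|\le3\varepsilon$. By (15), the selected candidate has $|\bar G|\le9M\beta$. Its error is thus at most $\rho\beta=\varepsilon$. This proves (13).

*All levels.* Suppose that the output of agent $i$ at a large time $t$ is inaccurate. Pass repeatedly to an inaccurate input. We reach either an inaccurate level-zero estimate or an event of type (13). The levels strictly decrease, so all times visited lie in $[t-2W_0,t]$. By (12), (13) and Markov's inequality, the probability of an inaccurate output is at most
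$$CnW_0(\Gamma/W_0)^4+CnKW_0e^{-cC_1K}\le C/W_0^2 .$$
The last step uses $W_0\ge2^K\ge n\Gamma^4$ and fixes $C_1$ large enough.

In every case, the output is within $\sum_{\ell\ge1}3\varepsilon_\ell\le3\varepsilon_0$ of $X_\tau^{i,0}$ for a nonrandom $\tau\in[t-2W_0,t]$. Its error is thus at most $4\varepsilon_0+Y$, where $Y=|X_\tau^{i,0}-\theta_\tau|$. Using $Y^2\le\varepsilon_0^2+Y^4/\varepsilon_0^2$, we get
$$\mathbb E|\widehat\theta_t^i-\theta_t|^2\le\varepsilon_{\ell_i}^2+\frac{C\varepsilon_0^2}{W_0^2}+\frac{C(\delta\Gamma)^4}{\varepsilon_0^2}\le\varepsilon_{\ell_i}^2+C\delta^2 .$$
Finally, $\varepsilon_{\ell_i}\le C\delta K^2\max(h_i,r)$. ∎

### D. Proof of Theorem 1(b)

We need a form of Jayram's chain inequality [20], and include a proof.

*Lemma 3:* Let $P,P'$ be laws of a sequence of length $m$. Let $D_s$ be the Hellinger distance between the two conditional laws of term $s$ given the earlier terms. Then $D^2(P,P')\le10\sum_s\mathbb E_PD_s^2$.

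*Proof:* Let $Z_s\in[0,\infty]$ be the square root of the likelihood ratio $dP'/dP$ of the first $s$ terms. Let $\tau$ be the first $s$ with $Z_s>2$. Let $P^*$ follow $P'$ through step $\tau$ and the conditional laws of $P$ afterwards. Since $\mathbb E_P[Z_s\mid\text{past}]=Z_{s-1}(1-D_s^2/2)$,
$$D^2(P,P^*)=2-2\mathbb E_PZ_{\tau\wedge m}\le2\sum_s\mathbb E_PD_s^2 .$$
The laws $P'$ and $P^*$ agree outside $E=\{\tau\le m\}$ and give $E$ the same mass. So $E$ contributes at most $P(E)+P^*(E)$ to $D^2(P,P')$. As $1+z^2\le5(z-1)^2$ for $z\ge2$, we get $D^2(P,P')\le5D^2(P,P^*)$. ∎

In both lower bounds all agents have the same loss $F_t$. The noises are independent, with density $(2/c_v)\cos^2(\pi v/c_v)$ on $|v|\le c_v/2$. The derivative of the square root of this density has $L^2$ norm $\pi/c_v$. Hence a shift by $s$ moves the noise law by at most $\pi|s|/c_v$ in Hellinger distance.

By (6), a loss gives a bounded instance if its Hessian lies between $M/3$ and $M$, its minimizer has speed at most $\delta$, and
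$$|F_t(x)-F_{t-1}(x)|\le\tfrac23M\delta\big(|x-\theta_{t-2}|+\tfrac32\delta\big). \tag{16}$$

*A trajectory with many scales.* The symbols $K,H_\ell,\varepsilon_\ell$ are redefined in this part. Let $K_0=\lceil\log_2\Lambda\rceil$ and
$$K=K_0+k_*,\qquad H_\ell=2^{K_0-\ell},\qquad\varepsilon_\ell=a\delta H_\ell,\qquad a=c_*/K .$$
We choose constants depending only on $d$ in this order: a large $R\ge8\sqrt d$, a large integer $k_*$, and a small $c_*$.

Let $\varphi$ equal $1$ on $[0,1]$, vanish outside $(-1,2)$, and be linear on $[-1,0]$ and $[1,2]$. Take independent uniform *digits* $\omega_{\ell,m}\in\{\pm1\}^d$ for $1\le\ell\le K$ and $m\in\mathbb Z$. Define $\vartheta_0=0$ and
$$\vartheta_\ell(t)=\vartheta_{\ell-1}(t)+\varepsilon_\ell\sum_m\varphi(t/H_\ell-m)\,\omega_{\ell,m},\qquad\theta_t=\vartheta_K(t).$$
The translates of $\varphi$ sum to $2$. So $|\vartheta_\ell-\vartheta_{\ell-1}|$ and $|\vartheta_\ell-\theta|$ are at most $2\sqrt d\,\varepsilon_\ell$. Every $\vartheta_\ell$ has speed at most $\nu=2\sqrt d\,c_*\delta$.

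*The loss.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Put
$$Q_\ell=\frac M3|x-\vartheta_\ell|^2,\qquad\chi_\ell=\chi\Big(\frac{x-\vartheta_{\ell-1}}{R\varepsilon_\ell}\Big),\qquad F^{(\ell)}=Q_0+\sum_{l=1}^{\ell}\chi_l(Q_l-Q_{l-1}),$$
and let $F=F^{(K)}$.

We have $\chi_\ell=1$ when $|x-\theta|\le R\varepsilon_\ell/2$, and $\chi_\ell=0$ when $|x-\theta|\ge5R\varepsilon_\ell/2$. Each $x$ lies in at most three of the intermediate shells. The function $Q_\ell-Q_{\ell-1}$ is affine, with gradient at most $CM\varepsilon_\ell$. On the support of $\chi_\ell$ its modulus is at most $CMR\varepsilon_\ell^2$. Hence $\nabla^2F$ is within $CM/R$ of $\frac23M\,\mathrm I_d$, with $C$ independent of $R$. Fix $R$ so that the Hessian lies between $M/3$ and $M$. Near $\theta_t$ we have $F=Q_K$, so $\theta_t$ is the minimizer.

To check (16), let $l$ be the largest index with $|x-\theta|<R\varepsilon_l/2$, or $0$ if there is none. Locally, $F$ is $Q_l$ plus at most three shell terms. Each shell term has time derivative at most $CM\nu|x-\theta|$. The same holds for $Q_l$, since either $l=K$ or $|x-\theta|\ge R\varepsilon_l/4\ge|\vartheta_l-\theta|$. For small $c_*$ we obtain $\nu\le\delta$ and $|\partial_tF|\le\frac23M\delta|x-\theta_t|$. Integration gives (16).

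The same estimates show that $|F-F^{(\ell-1)}|\le CM\varepsilon_\ell^2$. This difference vanishes outside the ball of radius $2R\varepsilon_\ell=R\varepsilon_{\ell-1}$ about $\vartheta_{\ell-1}$, because that ball contains the supports of all $\chi_l$ with $l\ge\ell$.

*Guessing digits.* Call $\omega_{\ell,\lfloor t/H_\ell\rfloor}$ the *active* digit of level $\ell$ at time $t$. Consider an observer who knows the protocol's random seeds, all measurements available to $j$ at time $t$, and all digits inactive at $t$. Let $p_j(\ell)$ be the supremum, over $t$ and over guessing rules, of the probability of guessing all active digits of levels $1,\dots,\ell$. Put $p_j(0)=1$.

Given the inactive digits, distinct values of these active digits place $\vartheta_\ell(t)$ at distinct points of a lattice of spacing $2\varepsilon_\ell$. A ball of radius $R\varepsilon_\ell$ contains at most $C_0=(R+1)^d$ such points. Guessing one of them at random shows that any point $X$ computed by $j$ at time $t$ satisfies
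$$P\big(|X-\vartheta_\ell(t)|\le R\varepsilon_\ell\big)\le C_0\,p_j(\ell). \tag{17}$$

Fix $j$, $t$ and $\ell\ge1$. Let $P$ be the joint law of the digits, the seeds, and the measurements available to $j$ at $t$. List these measurements in time order. Each measurement point is then a function of the seeds and the earlier entries. Define $P'$ in the same way, with $F$ replaced by $F^{(\ell-1)}$ at the instants in $(t-2H_\ell,t]$.

There are at most $CH_\ell$ such instants, since $H_\ell\ge2^{-k_*}$. Only agents of $B_j(2H_\ell)$ contribute available measurements at them. A measurement is affected only if its point is within $R\varepsilon_{\ell-1}$ of $\vartheta_{\ell-1}$. Lemma 3 and (17) give
$$D^2(P,P')\le\eta_{j,\ell}^2:=\frac{Ca^4H_\ell^5}\Lambda\sum_{j'\in B_j(2H_\ell)}p_{j'}(\ell-1).$$

The active digit of level $\ell$ has no effect on the loss at or before time $t-2H_\ell$. Under $P'$ it is therefore independent of the observer's information and of the other digits. For a given rule, let $E_l$ be the event that the first $l$ digits are guessed correctly. Then $P'(E_\ell)=2^{-d}P'(E_{\ell-1})$. Passing from $P$ to $P'$ and back yields
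$$\sqrt{p_j(\ell)}\le2^{-d/2}\sqrt{p_j(\ell-1)}+2\eta_{j,\ell}. \tag{18}$$

*Induction over scales.* Put $u_j(\ell)=\sqrt{p_j(\ell)}\,(h_j/H_\ell)^{d/2}$. We show by induction on $\ell$ that $u_j(\ell)\le2^{d+1}$ for all $j$. If $H_\ell>h_j/4$, then $u_j(\ell)\le2^d$. This includes $\ell=0$.

Let $H_\ell\le h_j/4$. By Lemma 1, every $j'\in B_j(2H_\ell)$ has $h_{j'}\ge h_j/2$. The value $H=h_j/2$ fails the inequality in (7), so
$$\sum_{j'\in B_j(2H_\ell)}h_{j'}^{-d}\le\Lambda(2/h_j)^{d+5}.$$
The induction hypothesis now gives $\eta_{j,\ell}^2\le Ca^4(H_\ell/h_j)^{d+5}$. Thus (18) becomes
$$u_j(\ell)\le u_j(\ell-1)+Ca^2(H_\ell/h_j)^{5/2}.$$
The same inequality holds at all earlier levels $l$ with $H_l\le h_j/4$. Summing the geometric series gives $u_j(\ell)\le2^d+Ca^2$. For small $c_*$ this is at most $2^{d+1}$, which closes the induction.

*Conclusion.* Choose $k_*$ so that $C_04^{d+1}2^{-dk_*}\le\frac12$. For agent $i$ take the level $\ell\in\{1,\dots,K\}$ with $H_\ell\le2^{-k_*}h_i<2H_\ell$. By (17), at every $t$, with probability at least $\frac12$,
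$$|\widehat\theta_t^i-\theta_t|\ge(R-2\sqrt d)\varepsilon_\ell\ge e_i:=c\,\delta h_i/K .$$
So the bounded variable $\sum_{i\in I}\min(|\widehat\theta_t^i-\theta_t|^2,e_i^2)$ has mean at least $\frac12\sum_{i\in I}e_i^2$ at every $t$. Apply the reverse Fatou lemma to its conditional mean given the digits. Some fixed array of digits then gives $L_I^2\ge\frac12\sum_{i\in I}e_i^2$. Finally, $K\le C\log(2+\Lambda)$. ∎

### E. Proof of Theorem 2

Put $\tilde T_i=\max(T_i,T_0)$. The inequality in (8) persists when $T$ increases.

(a) Apply Lemma 2 with $T=\max_i\tilde T_i$, $S_i=S_i(T)$ and $q=\lceil(48\kappa)^2\rceil$.

(b) We use a Vitali covering; center-based clustering serves a similar purpose in [16]. Scan the agents in order of nondecreasing $\tilde T_i$. Declare $o$ a *head* if $B_o(2\tilde T_o)$ is disjoint from the corresponding balls of earlier heads.

The agents of $S_o(\tilde T_o)\subset B_o(2\tilde T_o)$ run the averaging algorithm with $T=\tilde T_o$ and this common set $S_i$. Partial sums travel up a breadth-first tree of the ball, and the average travels back. This takes at most $4\tilde T_o$ instants and one vector per arc and instant. By Lemma 2, the center held by $o$ has residual at most $C\kappa^3\delta\tilde T_o$.

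Agent $i$ selects the head minimizing $\tilde T_o+\operatorname{dist}(o,i)$, with ties broken by index. It outputs that head's center, delayed by $\operatorname{dist}(o,i)$. Its predecessor on a shortest path from $o$ selects the same head, so one more vector per arc suffices. By construction, some head has $\tilde T_o\le\tilde T_i$ and $\operatorname{dist}(o,i)\le4\tilde T_i$. The minimum is therefore at most $5\tilde T_i$, and (b) follows.

(c) At most $m=T|B_i(T-1)|$ measurements from the last $T$ instants are available to $i$. There is an integer $T\ge T_i/8$ for which
$$m\le2d^2\Lambda/T^4\qquad\text{or}\qquad m\le d/2 .$$
Indeed, if $T_i\le4$, take $T=1$. Otherwise $T'=T_i-1$ satisfies $T'|B_i(T')|<2\max(d^2\Lambda/T'^4,d)$. Take $T=T'$ if the first entry is the larger, and $T=\lfloor T'/4\rfloor$ if not.

Divide time into blocks of length $2T$. In each block, $\theta_t$ moves linearly from $0$ to a fresh random point $\zeta$ with $|\zeta|=\delta T/5$, and back. Use
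$$F_t(x)=\tfrac23M\big(\tfrac12|x|^2-\langle\theta_t,\psi(x)\rangle+\tfrac12|\theta_t|^2\big),$$
where $\psi$ is $1$-Lipschitz and fixes all values of $\theta_t$. Then (16) holds, because
$$F_t-F_{t-1}=-\tfrac23M\big\langle\theta_t-\theta_{t-1},\ \psi(x)-\tfrac12(\theta_t+\theta_{t-1})\big\rangle .$$
We bound the mean squared error at the middle of a block, conditionally on the seeds and on all earlier blocks.

In the first case we use Assouad's method with a saturated loss, as in [5]. Let $\zeta$ be uniform on $\{\pm b\}^d$, where $b=\delta T/(5\sqrt d)$. Let $\psi$ act on each coordinate as the odd function whose derivative is $1$ on $[0,b]$, falls linearly to $0$ at $3b$, and is $0$ afterwards. This function is bounded by $2b$, and its second derivative by $1/(2b)$. So the Hessian of $F_t$ lies between $M/3$ and $M$ almost everywhere, and the minimizer is $\theta_t$.

Flipping one sign of $\zeta$ changes the loss by at most $s=8Mb^2/3$. Integrating the measurements one at a time, the two data laws have affinity
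$$\int\sqrt{dP\,dP'}\ge1-\frac{m\pi^2s^2}{2c_v^2}\ge1-\frac{64\pi^2}{5625}>\frac78 .$$
Their total variation distance is at most $\sqrt{1-(7/8)^2}<\frac12$. Each sign is therefore missed with probability at least $\frac14$. The mean squared error is at least $db^2/4=\delta^2T^2/100$.

In the second case let $\psi(x)=x$, let $\zeta$ be uniform on its sphere, and reveal the noise. Each measurement gives at most one linear functional of $\zeta$, and we may take the $m$ adaptively chosen directions to be orthonormal. By induction, after $k$ answers the unobserved component is conditionally uniform on a centered sphere in a subspace of dimension $d-k$. Its expected squared length is $(1-k/d)|\zeta|^2$. So the mean squared error is at least $\delta^2T^2/50$.

Projecting the estimate onto the ball of radius $\delta T/5$ makes the errors bounded without increasing them. The reverse Fatou lemma then gives a fixed trajectory with $L_i\ge\delta T/10\ge\delta T_i/80$. ∎

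### F. Proof of Proposition 1

Let $L$ be the supremum in question, and assume that it is finite. Let $\bar x_k$ be the average of the $\widehat\theta^i_{2k}$, weighted by the probability vector that is a left null vector of the Laplacian. The consensus term of (3) cancels in this average. We use three kinds of instances.

*Noise.* Take a static loss, $v^i_{2k}=c_v$ and $v^i_{2k-1}=0$. Since $d=1$, the estimate $\widehat\theta^i_{2k}$ is a function of the past minus $\alpha c_v\Delta_k^i/(2\beta)$. Hence $L\ge\alpha c_v/(2\beta)$.

*Lag.* Take $F_t=\frac m2(x-\delta t)^2$ and no noise. Then $b_k=\mathbb E\bar x_k-\theta_{2k}$ satisfies
$$b_k=b_{k-1}-\alpha m\big(b_{k-1}-\tfrac32\delta\big)-2\delta .$$
If $b_k$ is bounded, its Cesàro means converge to the fixed point of this recursion. In every case,
$$\max_iL_i\ge\Big|\frac{3\delta}2-\frac{2\delta}{\alpha m}\Big|. \tag{19}$$
Comparing $m=M/3$ with $m=2M/3$ gives $L\ge3\delta/(2\alpha M)$.

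*Bias.* Take no noise and the static loss equal to $Mx^2/2$ for $x\ge0$ and $Mx^2/6$ for $x<0$. The recursion is then deterministic. The quotient $(F(x+\beta)-F(x-\beta))/(2\beta)$ is $M$-Lipschitz and equals $M\beta/6$ at zero. If $L<\beta/6$, it is eventually bounded below by a positive constant at all agents. Then $\bar x_k\to-\infty$, a contradiction. So $L\ge\beta/6$.

Multiplying the three bounds gives $L^3\ge c_v\delta/(8M)$. ∎
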